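# Adaptive Structure Attains the Clean Denoising Rate under Attack: Sharp Breakdown Points and Depth on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses for graph neural networks (GNNs) re-estimate the graph while they propagate features. We determine how much of an attack this can undo in graph signal denoising, on arbitrary graphs of minimum degree $d$. Let an attacker supply a fraction $\rho$ of the edges at every node, knowing the graph and the true signal but not the noise. For every $\rho<1/2$, a message passing scheme with adaptive structure attains at every node the minimax rate of the *unattacked* problem. It runs in nearly linear time and has $O(\log d)$ layers. The threshold $1/2$ and the order of the depth are optimal. In contrast, linear propagation over a graph purified by comparing raw features retains a squared error of order $\rho^2$ at any depth. A second scheme satisfies an oracle inequality for all bounded signals. If the attacker also sees the noise, the breakdown point for edge insertions is exactly $1/3$, and jointly minimizing over features and structure attains it. In that case, the depth needed for a small error grows with the size of the graph.

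## 1 Introduction

A GNN improves the noisy feature of a node by combining it with the features of its neighbors (Kipf & Welling, 2017). Many architectures can be read as algorithms for graph signal denoising (GSD) (Ma et al., 2021). This reliance on neighbors is also a weakness, since a few inserted edges can change a prediction (Zügner et al., 2018). Moreover, many empirical defenses lose much of their advantage when the attack is tailored to them (Mujkanovic et al., 2022). Guarantees against every attack within a budget are therefore needed.

One family of defenses purifies the graph. This is done either before training, using feature similarity or low rank (Wu et al., 2019; Entezari et al., 2020), or during training (Jin et al., 2020). A second family replaces the mean by a robust aggregation rule or penalty (Geisler et al., 2020; Liu et al., 2021). Zhang, Lu, Huang & Zhao (2022) proposed to denoise the signal and the structure together. Their message passing scheme with adaptive structure (ASMP) recomputes the edge weights in each layer and feeds the input features back in. They argued that this should be more robust than one purified graph, and supported the claim by experiments.

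Robust statistics suggests that the gain could be at most a constant factor. A node has about $d$ neighbors, of which a fraction $\rho$ is contaminated. In Huber's model the best squared error from such a sample has order $1/d+\rho^2$ (Huber, 1964; Chen et al., 2018). Even if the outliers are only mean-shifted Gaussians, the best rate for constant $\rho$ is $1/\log d$ (Kotekal & Gao, 2024).

We show that adaptive structure can remove the term $\rho^2$ entirely. A contaminating neighbor is itself a node, and its value can be estimated from its own neighbors. If that value is far away, the edge can be cut. If it is close, the edge does little harm. Repeating this step shrinks the damage geometrically. The contributions are as follows.

- We give a scheme that attains the clean minimax rate at every node of every graph, for all $\rho<1/2$, when the attack is independent of the noise (Theorem 4). A second scheme needs neither smoothness nor knowledge of the budget (Theorem 5).
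- We prove that the rate, the breakdown point and the order of the depth in Theorem 4 are optimal. We also separate adaptive structure from feature-based purification followed by linear propagation (Theorem 6).
- For attackers who see the noise, we find the exact boundary of the insertion and deletion budgets that can be tolerated. A joint feature and structure objective attains it (Theorem 7), while shallow GNNs fail at every positive budget (Theorem 8).

The main upper bounds assume no randomness, expansion or geometry of the graph.

## 2 Preliminaries and Background

Graphs are simple and undirected, on the nodes $1,\dots,N$. The observed graph $G$ has adjacency matrix $A$, neighborhoods $\mathcal N_i$ and degrees $d_i$. The corresponding objects of the unobserved clean graph are $G^\circ$, $A^\circ$, $\mathcal N_i^\circ$ and $d_i^\circ$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{sign}(0)=0$. We treat scalar features. For vector features, the upper bounds apply to each coordinate.

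### 2.1 Graph Signal Denoising as an Estimation Problem

The task is to estimate a signal $F$ from $G$ and the features $X=F+\xi$.

**Assumption 1.** The signal lies in $[-1,1]^N$. The $\xi_i$ are independent, and $\mathbb E e^{t\xi_i}\le e^{t^2/2}$ for all real $t$.

The noise laws may be unknown and may differ between nodes. An example is given by *binary features*, where $X_i\in\{\pm1\}$ has mean $F_i$. All our lower bounds use binary features.

Smoothness is measured on the clean graph, by

$$
\delta=\max_i\max_{j\in\mathcal N_i^\circ}|F_i-F_j|,
\qquad
\mathcal E=\frac1N\sum_i\frac1{d_i^\circ}\sum_{j\in\mathcal N_i^\circ}(F_i-F_j)^2\le\delta^2 .
$$

The *risk* of an estimator $H$ is $\mathbb E\|H-F\|^2/N$. Averaging $X$ over the clean neighbors gives mean squared error at most $1/d_i^\circ+\delta^2$ at node $i$. This is our benchmark.

An estimator has *depth $K$* if $H_i$ depends only on $N$, on independent random coins, and on the subgraph of $G$ induced by the nodes within distance $K$ of $i$. The names, degrees and features of these nodes are visible. This covers every $K$-layer network that passes messages along $G$, whatever its width or attention mechanism.

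### 2.2 Attacks on the Graph Structure

We use per-node budgets, as in robustness certification (Bojchevski & Günnemann, 2019).

**Assumption 2.** Both graphs have minimum degree at least $d\ge2$, and every node satisfies

$$
|\mathcal N_i\setminus\mathcal N_i^\circ|\le\rho\, d_i,
\qquad
|\mathcal N_i^\circ\setminus\mathcal N_i|\le\beta\, d_i^\circ .
$$

An *oblivious* attacker knows $G^\circ$, $F$ and the defense, but chooses $G$ independently of $\xi$. We may then regard $G$ as fixed. A *white-box* attacker also sees $X$. Neither sees the defender's coins. The deletion budget $\beta$ will matter only for white-box attacks.

## 3 The Proposed Message Passing Schemes

We first formulate joint denoising with a budget on the structure. We then give two efficient schemes, one with a guarantee at each node and one with a guarantee on average.

### 3.1 A Design Principle with Budgeted Structure

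The admissible purifications of $G$ are

$$
\mathcal S_\rho=\Big\{S:\ 0\le S_{ij}\le A_{ij},\ \ \sum_jS_{ij}\ge(1-\rho)d_i\ \text{ for all } i,j\Big\}.
$$

For $\lambda>0$, consider

$$
\underset{H\in[-1,1]^N,\ S\in\mathcal S_\rho}{\text{minimize}}\quad
\Phi(H,S)=\|H-X\|^2+\lambda\sum_i\frac1{d_i}\sum_jS_{ij}(H_i-H_j)^2. \tag{1}
$$

This is a variant of the objective of Zhang et al. (2022), with a budget in place of their structural penalties. Section 4.2 analyzes its global minimizers. Against oblivious attacks, the nonconvex problem need not be solved.

### 3.2 SWMP: Message Passing with Shrinking Windows

Fix $\rho<1/2$, a contraction factor $\kappa\in(2\rho,1)$ and a depth $K$. Put

$$
\eta=\frac{\kappa-2\rho}{7},\qquad e_k=\kappa^k,\qquad
p_k=\tfrac12(1-\kappa^2)^2(K-k)\kappa^{2(K-k)} .
$$

Then $\sum_{k=0}^{K-1}p_k\le1/2$. Each node independently picks at most one layer in which to send its messages, and picks layer $k$ with probability $p_k$. Let $\mathcal N_i^k$ be the set of neighbors of $i$ that picked layer $k$. Start from $H^{(0)}=0$, and repeat two steps for $k=0,\dots,K-1$.

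**Updating the structure.** For a candidate value $a$ at node $i$, keep the edges to neighbors whose current estimates lie in a window around $a$:

$$
S^{(k)}_{ij}(a)=\mathbf 1\big\{|H_j^{(k)}-a|\le(1-\kappa+\eta)e_k\big\}.
$$

**Updating the features.** A kept edge carries the raw feature, and any other edge carries a vote of size $e_k$:

$$
T_i^{(k)}(a)=\sum_{j\in\mathcal N_i^k}\Big[S_{ij}^{(k)}(a)\,(X_j-a)+\big(1-S_{ij}^{(k)}(a)\big)\,e_k\operatorname{sign}\big(H_j^{(k)}-a\big)\Big].
$$

The node moves to a point where these messages balance:

$$
H_i^{(k+1)}=\sup\big\{a\in[H_i^{(k)}-e_k,\,H_i^{(k)}+e_k]:\ T_i^{(k)}(a)\ge0\big\}. \tag{SWMP}
$$

If the set is empty, take the left endpoint. The function $T_i^{(k)}$ is piecewise linear, so the update is computed by sorting. Each edge is used at most once in each direction. The total time is $O(NK+\sum_id_i\log d_i)$.

**Remark 3 (Special cases).** If all edges are kept, the balance point is the mean of the senders' features. If none is kept, it is a median of their estimates. Like ASMP, SWMP derives the structure from the learned features and returns to the raw features in each layer.

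**Theorem 4.** *Let $0\le\rho<1/2$ and $2\rho<\kappa<1$. There are constants $C_0,C$, depending only on $\rho$ and $\kappa$, with the following property. Under Assumptions 1 and 2 and any oblivious attack, if $\kappa^K\ge C_0/\sqrt d$, then every node $i$ satisfies*

$$
\mathbb E\big(H_i^{(K)}-F_i\big)^2\le C\big(\kappa^{2K}+\delta^2\big).
$$

*In particular, for the largest such $K$ (or $K=0$ if there is none),*

$$
\max_i\ \mathbb E\big(H_i^{(K)}-F_i\big)^2\le C\Big(\frac1d+\delta^2\Big),
\qquad K\le\frac{\log d}{2\log(1/\kappa)} .
$$

*Proof.* See Appendix B. ∎

The scheme is not told $\delta$, and neither its error nor its depth depends on $N$. For classification, suppose that $F$ takes one known value per class, that these values are $\Delta$ apart, and that clean edges stay within classes. Rounding then misclassifies any given target node with probability $O(1/(d\Delta^2))$.

### 3.3 CBMP: Message Passing by Collective Bisection

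A global attack may exceed the budget at some nodes, and a signal may jump along some clean edges. The second scheme covers both cases.

Each node $i$ holds a probability density $\mu_i$ on $[-1,1]$, initially uniform. Put $\theta=\sqrt{\log(2d)/d}$ and visit the nodes once, in any fixed order. At node $j$, set

$$
\begin{cases}
H_j=\text{the median of }\ d_j^{-1}\sum_{i\in\mathcal N_j}\mu_i,\\[2pt]
\mu_i(a)\leftarrow\mu_i(a)\exp\big(\theta(X_j-H_j)\operatorname{sign}(a-H_j)\big)\quad\text{for } i\in\mathcal N_j,
\end{cases}\tag{CBMP}
$$

and renormalize the densities. Each $\mu_i$ has at most $d_i+1$ constant pieces, so the scheme takes polynomially many arithmetic operations.

Write $\mathrm{vol}=\sum_jd_j$ and $\pi_j=d_j/\mathrm{vol}$. The total variation of $F$ on the best purified graph is

$$
\mathrm{TV}_\rho(F)=\min_{S\in\mathcal S_\rho}\frac1{\mathrm{vol}}\sum_{j,i}S_{ji}|F_i-F_j| .
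$$

**Theorem 5.** *Let Assumption 1 hold, and let $G$ be any graph of minimum degree at least $d\ge2$ that does not depend on the noise. The output of CBMP satisfies*

$$
\sum_j\pi_j\,\mathbb E|H_j-F_j|\le\inf_{0\le\rho<1/2}\ \frac{2\,\mathrm{TV}_\rho(F)+6\sqrt{\log(2d)/d}}{1-2\rho}.
$$

*Proof.* See Appendix C. ∎

Thus CBMP competes with a purification chosen with knowledge of $F$. For example, let $\delta=0$, and let node $j$ have an arbitrary fraction $\rho_j$ of inserted edges. Then $\mathrm{TV}_\rho(F)\le2\sum_j\pi_j(\rho_j-\rho)_+$. Only the part of the attack above the level $\rho$ leaves an error as $d\to\infty$.

## 4 Performance Limits Under Adversarial Attack

### 4.1 Oblivious Attack

To describe fixed purification, consider estimators of the form

$$
H_i=g(X_i)+\frac{\sum_{j\in\mathcal N_i}w(X_i,X_j)\,U_j}{\sum_{j\in\mathcal N_i}w(X_i,X_j)},\qquad w\ge0, \tag{2}
$$

with $0/0=0$. The functions $g,w$ and the embeddings $U_j$ may be chosen using all the data, and even $F$. This includes reweighting edges by the similarity of their endpoint features, normalizing the rows, and then applying APPNP (Klicpera et al., 2019) or any polynomial filter.

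**Theorem 6.** *The following hold for binary features and oblivious attacks without deletions.*

*(a) Rate. For $\delta_0\in[0,1]$, every estimator has risk at least $c(1/d+\delta_0^2)$ on some unattacked instance with $\delta\le\delta_0$. Here $c>0$ is absolute.*

*(b) Breakdown. For $\rho=1/2$ and every $d$, every estimator has risk at least $3/32$ on some instance with $\delta=0$.*

*(c) Depth. Let $0<\rho<1/2$ and $0<\alpha<\rho/(1-\rho)$. For all large $d$ and $1\le K\le\sqrt d$, every estimator of depth $K$ has*

$$\max_i\mathbb E(H_i-F_i)^2\ge\alpha^{2K}/8$$

*on some instance with $\delta=0$ and degrees at most $2d+1$.*

*(d) Fixed structure. Let $0<\rho<1/2$. For all large $d$ there is an instance with $\delta=0$ on which every estimator (2) has risk at least $1/(400\lceil1/\rho\rceil^2)$.*

*Proof.* See Appendix D. ∎

By (c), error $O(1/d)$ at every node requires $(\log d-O(1))/(2\log(1/\alpha))$ layers. Since $\rho/(1-\rho)>(2\rho)^2$, SWMP with $\kappa$ close to $2\rho$ is asymptotically within a factor of two of the optimal depth. On the instance in (d), it has risk $O(1/d)$.

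### 4.2 White-Box Attack

An attacker who sees the noise can make it look like signal by linking nodes with similar noise. For $0\le\beta<1/2$, define

$$
\rho^*(\beta)=\frac{1-2\beta}{3-4\beta}.
$$

**Theorem 7.** *Consider white-box attacks under Assumptions 1 and 2.*

*(a) If $\rho<\rho^*(\beta)$, every global minimizer of (1) has risk at most*

$$
C\Big(\frac{\log^2d}{d}+\frac1\lambda+\lambda\mathcal E\Big),\qquad C=C(\rho,\beta).
$$

*For $\lambda=\min\{d,\mathcal E^{-1/2}\}$, this is $O(\log^2d/d+\sqrt{\mathcal E})$.*

*(b) If $\rho>\rho^*(\beta)$, then for all large $d$ every estimator has risk at least $1/5$ on some instance with $\delta=0$.*

*Proof.* See Appendix E. ∎

The breakdown point is therefore $1/3$ for insertions alone, and $1/4$ when $\beta=\rho$. Problem (1) couples distant nodes. The next result shows that this is unavoidable.

**Theorem 8.** *Consider white-box attacks and signals with $\delta=0$.*

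*(a) Let $0<\rho<1/2$, $\beta=0$ and $K\ge1$. Suppose that $4\mid N$, $N\ge(2d)^{10K}$ and $d\ge C_1\rho^{-2}\log N$, where $C_1$ is a large absolute constant. Every estimator of depth $K$ has risk at least $\rho^2/20$ on some instance with $N$ nodes.*

*(b) If $\rho<\rho^*(\beta)$ and $0<\varepsilon<1$, some estimator of depth $O(\varepsilon^{-2}\log N)$ has risk at most $C(\rho,\beta)(\log^2d/d+\varepsilon)$ on every instance.*

*Proof.* See Appendix F. ∎

For $d$ a large multiple of $\log N$, the depth needed for a small constant error lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$.

The two white-box upper bounds are statistical: we do not have a polynomial-time estimator for arbitrary graphs. Appendix G gives a semidefinite programming method when the clean components are expanders.

## 5 Conclusion

Recomputing the structure from learned features can remove the bias caused by a constant fraction of hostile edges. Against oblivious attacks, it restores the clean minimax rate up to the breakdown point $1/2$, with a depth of optimal order. Against white-box attacks, joint denoising attains the exact breakdown boundary, and large depth is necessary. These results concern the denoising problem underlying GNNs, and they do not certify any particular trained network. An efficient white-box estimator for all graphs, and the optimal white-box rate, remain open.

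## Appendix A. Related Work on Robust Estimation over Graphs

Besides ASMP, iterative edge reweighting appears in the GNNs of Yang et al. (2021) and Hou et al. (2024). The latter also point out the bias of $\ell_1$-type defenses. To our knowledge, no minimax guarantee under attack was known for these methods.

The closest statistical results concern total variation and $\ell_0$ denoising on general graphs (Hütter & Rigollet, 2016; Fan & Guan, 2018). They charge for every edge across which the signal jumps. Fan and Guan's sharp bound charges the effective resistance of the edge, which is at least $1/d$ in a $d$-regular graph. When a constant fraction of the edges are jumps, the resulting risk bound does not tend to zero. Theorem 4 uses the per-node budget to obtain $1/d$.

An oblivious attack on a single neighborhood is a case of mean-shift contamination. Kotekal & Gao (2024) and Diakonikolas et al. (2026) study consistency in that model using knowledge of the noise law. We use the overlap between neighborhoods instead. Robust community detection (Liu & Moitra, 2022; Hopkins et al., 2026) gives finer accuracy guarantees, for stochastic block models with a small fraction of corruptions.

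Several ingredients are borrowed.

- Choosing weights from current estimates while averaging raw data is the idea of adaptive weights smoothing (Polzehl & Spokoiny, 2000). The score of SWMP is modeled on Huber's.
- CBMP combines probabilistic bisection (Horstein, 1963), exponential weights (Cesa-Bianchi & Lugosi, 2006), and the cancellation used in defensive forecasting and online multicalibration (Vovk et al., 2005; Gupta et al., 2022).
- Lemma 10 uses the sampling idea of Arora et al. (1999).
- Appendix F uses the exchange argument of Erdős & Sachs (1963) and the clustering of Miller et al. (2013).

## Appendix B. Proof of Theorem 4 (Error of SWMP)

We first prove a deterministic contraction, and then control its failures. Define

$$
L_j^{(k)}=|H_j^{(k)}-F_j|\;\mathbf 1\{|H_j^{(k)}-F_j|>e_k\},
\qquad
D_k=\max_j\frac{\mathbb E\,(L_j^{(k)})^2}{e_k^2}.
$$

Note that $D_0=0$. Fix $i$ and $k$. Write $e=e_k$ and $m=|\mathcal N_i^k|$, and drop the superscript $(k)$.

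**Lemma 9.** *Suppose that $\delta\le\eta e$, that $m\ge1$, and that*

*(i) at most $(\rho+\eta)m$ nodes of $\mathcal N_i^k$ lie outside $\mathcal N_i^\circ$;*

*(ii) $\sum_{j\in\mathcal N_i^k}L_j\le\eta me$;*

*(iii) $\big|\sum_{j\in\mathcal N_i^k}S_{ij}(a)\xi_j\big|\le\eta me$ for all $a$.*

*If $|H_i-F_i|\le e$, then $|H_i^{(k+1)}-F_i|\le\kappa e$.*

*Proof.* Let $a<F_i-\kappa e$. Let $t_j$ be the $j$-th summand of $T_i(a)$, with $X_j$ replaced by $F_j$.

Suppose first that $j\in\mathcal N_i^\circ$. Then $F_j-a>(\kappa-\eta)e$, and there are three cases.

- If $S_{ij}(a)=1$, then $t_j>(\kappa-\eta)e$.
- If $S_{ij}(a)=0$ and $L_j=0$, then $H_j-a>-(1-\kappa+\eta)e$. So $H_j$ lies above the window, and $t_j=e$.
- If $S_{ij}(a)=0$ and $L_j>0$, then $t_j\ge-e$ and $L_j>e$.

In every case, $t_j\ge(\kappa-\eta)e-2L_j$.

Now suppose that $j\notin\mathcal N_i^\circ$. If $S_{ij}(a)=1$, then

$$
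t_j\ge-(1-\kappa+\eta)e-|H_j-F_j|\ge(\kappa-\eta)e-2e-L_j .
$$

If $S_{ij}(a)=0$, the same final bound follows from $t_j\ge-e$.

Summing and using (i)–(iii) gives

$$
T_i(a)\ge me\big[\kappa-\eta-2(\rho+\eta)-2\eta-\eta\big]=\eta me>0 .
$$

Symmetrically, $T_i(a)<0$ for $a>F_i+\kappa e$. The search interval in (SWMP) contains $F_i$, so the update lies within $\kappa e$ of $F_i$. ∎

**Probability of failure.** Let $B$ be the event that $m=0$ or one of (i)–(iii) fails. Put $\bar m=p_kd_i$. The Chernoff bound gives $\mathbb P(m<\bar m/2)\le\exp(-\bar m/8)$. We bound the other failures on the event $m\ge\bar m/2$.

Given $m$, the set $\mathcal N_i^k$ is a uniform $m$-subset of $\mathcal N_i$. By the inequality of Hoeffding (1963) for sampling without replacement, (i) fails with probability at most $\exp(-2\eta^2m)\le\exp(-\eta^2\bar m)$.

For (ii), let $\mathcal F_k$ be generated by the sets of nodes that picked layers $0,\dots,k-1$ and by their features. The vector $H^{(k)}$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, any node picks layer $k$ with probability at most $2p_k$. Since $L_j\le L_j^2/e$,

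$$
\mathbb E\sum_{j\in\mathcal N_i^k}L_j\le2p_k\sum_{j\in\mathcal N_i}\mathbb EL_j\le2\bar m\,e\,D_k .
$$

By Markov's inequality, this sum exceeds $\eta\bar me/2$ with probability at most $4D_k/\eta$.

For (iii), condition on $\mathcal F_k$ and on all layer choices. The noises $\xi_j$, $j\in\mathcal N_i^k$, have not been used, and the attack is oblivious. They are therefore independent and retain their original laws. Sort these nodes by $H_j$. Every sum in (iii) is then a difference of two prefix sums. Doob's inequality, applied to exponentials of the prefix sums, shows that some prefix sum exceeds $\eta me/2$ in absolute value with probability at most $2\exp(-\eta^2me^2/8)$.

Since $e,\eta\le1$, these bounds give

$$
\mathbb P(B)\le\frac{4D_k}{\eta}+4s_k,\qquad s_k=\exp\big(-\eta^2p_k\,d\,e_k^2/16\big).
$$

**The recursion.** Suppose that $\delta\le\eta e_k$. An update moves $H_i$ by at most $e_k$. Hence $L_i^{(k+1)}\le2L_i^{(k)}$ if $L_i^{(k)}>0$. Otherwise, Lemma 9 gives $L_i^{(k+1)}\le2e_k\mathbf 1_B$. Therefore

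$$
D_{k+1}\le\frac4{\kappa^2}\Big(D_k+\frac{4D_k}\eta+4s_k\Big)\le\Lambda(D_k+s_k),
\qquad\Lambda=\frac{20}{\kappa^2\eta}. \tag{3}
$$

We have $p_ke_k^2=\frac12(1-\kappa^2)^2(K-k)\kappa^{2K}$. Choose

$$
C_0^2=\frac{32\log(2\Lambda)}{\eta^2(1-\kappa^2)^2}.
$$

Then $\kappa^K\ge C_0/\sqrt d$ implies $s_k\le(2\Lambda)^{-(K-k)}$.

Let $k_0\le K$ be the largest integer such that $\delta\le\eta e_k$ for all $0\le k<k_0$. Then $e_{k_0}\le\max\{\kappa^K,\delta/\eta\}$. Iterating (3) gives

$$
D_{k_0}\le\sum_{k<k_0}\Lambda^{k_0-k}(2\Lambda)^{-(K-k)}\le1 .
$$

Thus $\mathbb E(H_i^{(k_0)}-F_i)^2\le2e_{k_0}^2$. The remaining layers move $H_i$ by at most $e_{k_0}/(1-\kappa)$ in total. This proves the first bound.

For the largest admissible $K$, we have $\kappa^K<C_0/(\kappa\sqrt d)$, which gives the second bound. The depth bound follows from $C_0\ge1$. If no $K$ is admissible, then $d<C_0^2$ and $H=0$ suffices. ∎

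## Appendix C. Proof of Theorem 5 (Oracle Inequality for CBMP)

Put $r_j=X_j-H_j$ and $u_j=F_j-H_j$. Let $s_{ij}$ be the mean of $\operatorname{sign}(a-H_j)$ under $\mu_i$ just before node $j$ is visited. Since $H_j$ is the median of the mixture,

$$
\sum_{i\in\mathcal N_j}s_{ij}=0. \tag{4}
$$

The product of the normalizing constants at node $i$ is

$$
Z_i=\frac12\int_{-1}^1\exp\Big(\theta\sum_{j\in\mathcal N_i}r_j\operatorname{sign}(a-H_j)\Big)\,da .
$$

Hoeffding's lemma, applied to each normalizing constant, gives

$$
\log Z_i\le\sum_{j\in\mathcal N_i}\big(\theta r_js_{ij}+\theta^2r_j^2/2\big).
$$

Choose an interval $J_i\subset[-1,1]$ of length $1/d$ that contains $F_i$. Let $s^*_{ij}$ be the average of $\operatorname{sign}(a-H_j)$ over $J_i$. Restricting the integral to $J_i$ and applying Jensen's inequality gives

$$
\log Z_i\ge\theta\sum_{j\in\mathcal N_i}r_js^*_{ij}-\log(2d).
$$

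Sum over $i$. The terms $s_{ij}$ cancel by (4), so

$$
\sum_jr_j\sum_{i\in\mathcal N_j}s^*_{ij}\le\frac{N\log(2d)}\theta+\frac\theta2\sum_jd_jr_j^2 .
$$

The value $H_j$ is computed before $X_j$ is read, so it is independent of $\xi_j$. In expectation, $r_j$ on the left may therefore be replaced by $u_j$. Also $\mathbb Er_j^2\le5$. Since $\mathrm{vol}\ge Nd$,

$$
\frac1{\mathrm{vol}}\,\mathbb E\sum_j\sum_{i\in\mathcal N_j}u_js^*_{ij}\le\frac72\,\theta. \tag{5}
$$

For every $a$, we have

$$u_j\operatorname{sign}(a-H_j)\ge|u_j|-2|a-F_j|.$$

Indeed, the left side equals $|u_j|$ unless $H_j$ lies between $a$ and $F_j$, in which case $|u_j|\le|a-F_j|$. We also have $u_js^*_{ij}\ge-|u_j|$. Combining the two bounds, any $S\in\mathcal S_\rho$ and $i\in\mathcal N_j$ satisfy

$$
u_js^*_{ij}\ge S_{ji}\big(|u_j|-2|F_i-F_j|-2/d\big)-(1-S_{ji})|u_j| .
$$

Take the $S$ that attains $\mathrm{TV}_\rho(F)$ and substitute into (5):

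$$
(1-2\rho)\sum_j\pi_j\mathbb E|u_j|\le2\,\mathrm{TV}_\rho(F)+\frac2d+\frac72\,\theta .
$$

The theorem follows because $1/d\le\theta$. ∎

## Appendix D. Proof of Theorem 6 (Oblivious Lower Bounds)

We use the following fact. If $F_i=\pm v$ with equal probability and $X_i$ is binary, then $\mathbb E[F_i\mid X_i]=v^2X_i$. The Bayes error given $X_i$ is therefore $v^2(1-v^2)$.

**Part (a).** Take a clique on $d+1$ nodes. The two constant signals $\pm1/(4\sqrt{d+1})$ give feature laws with Kullback–Leibler divergence at most $3/16$. Le Cam's two-point bound gives risk $\Omega(1/d)$. Independent values $F_i=\pm\delta_0/2$ give risk at least $3\delta_0^2/16$.

**Part (b).** Take $G=K_{2d,2d}$ and split each side into pairs. Give each pair the values $(\frac12,-\frac12)$ or $(-\frac12,\frac12)$, independently and uniformly. Declare an edge clean if its endpoints have equal values. Each node then has $d$ clean edges and $d$ inserted edges.

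With probability $3/8$, the two features of a pair are equal, and the posterior for that pair is uniform. The Bayes risk is at least $\frac38\cdot\frac14$.

**Part (c).** Put $b=2d$. Take a rooted $b$-ary tree of depth $K$, and make each leaf a member of its own clique on $b+1$ nodes. This is $G$.

Give the root a uniform value $\pm v$, where $v=\alpha^K/2$. Each child receives the value of its parent multiplied by an independent copy of

$$
Z=\begin{cases}1&\text{with probability }1/(1+\alpha),\\-1/\alpha&\text{with probability }\alpha/(1+\alpha).\end{cases}
$$

Each clique takes the value of its leaf. Then $\mathbb EZ=0$ and $|F_i|\le1/2$. Declare the tree edges with $Z\ne1$ to be inserted, so that $\delta=0$.

We claim that, given the value of a tree node, the features of its strict descendants in the tree are independent uniform signs. This follows by induction from the leaves. Given a child's value, the features below it are uniform and independent of its own feature. Averaging over $Z$ makes its own feature uniform as well. Different children are independent.

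A depth-$K$ estimator at the root therefore has no information beyond the root's feature. Its Bayes error is at least $3v^2/4$.

Let $\Omega$ be the event that every node has at most $\rho b-1$ children with $Z\ne1$. On $\Omega$, Assumption 2 holds for large $d$. Since $\alpha/(1+\alpha)<\rho$, Hoeffding's inequality gives $\mathbb P(\Omega^c)\le b^Ke^{-c'b}$ for some $c'=c'(\rho,\alpha)>0$. This is at most $1/16$ for large $d$ and $K\le\sqrt d$.

Clipping the output to $[-v,v]$ does not increase its error, and bounds the loss by $4v^2$. Hence some signal in $\Omega$ has error at least $3v^2/4-4v^2/16=\alpha^{2K}/8$.

**Part (d).** Put $m=\lceil1/\rho\rceil$. Use $4m$ blocks of $d$ nodes each. The first $2m$ are $P_1,\dots,P_m$ and $Q_1,\dots,Q_m$, and the union of the $Q_k$ is a clique. The other $2m$ blocks are called receivers:

- for $1\le k\le m$, block $R_k$ is completely joined to $Q_k$ and to all $P_l$ with $l\ne k$;
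- block $R_0$ is completely joined to all the $Q_k$;
- each of the remaining $m-1$ receivers is completely joined to all the $P_k$.

Let $F=-\frac12$ on $R_0$ and the $Q_k$, and $F=\frac12$ elsewhere. The inserted edges are those between $R_k$ and $Q_k$ for $1\le k\le m$. They form at most a fraction $1/m$ of the edges at any node, and $\delta=0$.

Set $c_R=1$ for $R_1,\dots,R_m$ and $c_R=-1$ for the other receivers. Their neighborhoods satisfy

$$
\sum_Rc_R\mathbf 1_{\mathcal N(R)}=0. \tag{6}
$$

With probability tending to one, each sign occurs at least $d/5$ times among the features of each block. Work on this event and fix $x\in\{\pm1\}$. Let $h_R$ be the common output (2) of the nodes of $R$ with feature $x$, and put $Z_R=\sum_{j\in\mathcal N(R)}w(x,X_j)$.

Suppose that $w(x,\cdot)\not\equiv0$ on $\{\pm1\}$. Each receiver is joined to $m$ blocks, so the $Z_R$ are positive and within a factor $4$ of each other. By (6),

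$$
\sum_Rc_RZ_R=0,\qquad\sum_Rc_RZ_Rh_R=0,\qquad\sum_Rc_RZ_RF_R=Z_{R_0}.
$$

Hence $\sum_R|h_R-F_R|\ge1/4$. If $w(x,\cdot)\equiv0$, the $h_R$ are all equal and the same bound holds.

By Cauchy–Schwarz, $\sum_R(h_R-F_R)^2\ge1/(32m)$. Summing over both values of $x$ gives

$$
\frac{\|H-F\|^2}N\ge\frac{2\,(d/5)}{32m\cdot4md}=\frac1{320m^2}.
$$

Taking expectations proves (d) for large $d$. ∎

## Appendix E. Proof of Theorem 7 (White-Box Breakdown Point)

### E.1 The Upper Bound

The idea is that every competitive $H$ is close to a member of a small family determined by the *clean* graph. The attacker cannot adapt this family to the noise.

**Lemma 10.** *For $0<\gamma<1/2$ there is a finite set $\mathcal C\subset[-1,1]^N$, depending only on $G^\circ$, $d$ and $\gamma$, such that*

$$\log|\mathcal C|\le C_\gamma N\log^2d/d$$

*and the following holds. Let $H\in[-1,1]^N$ and $t\in[0,\infty)^N$. Suppose that each $i$ has at least $(\frac12+\gamma)d_i^\circ$ clean neighbors $j$ with $|H_j-H_i|\le t_i$. Then some $Y\in\mathcal C$ satisfies*

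$$\|Y-H\|\le\|t\|+5\sqrt N/d.$$

*Proof.* Let $p=\log d/(\gamma^2d)$, and let $\mathbb G$ be the grid of spacing $1/d$ in $[-1,1]$. If $3p>1$, then $d$ is bounded in terms of $\gamma$, and $\mathcal C=\mathbb G^N$ works.

Otherwise, take any set $\Gamma$ of at most $3pN$ nodes and assign grid values to it. Let $Y_i$ be the median of the values on $\Gamma\cap\mathcal N_i^\circ$, or $0$ if this set is empty. Let $\mathcal C$ consist of all such vectors $Y$. Then

$$|\mathcal C|\le\big(e(2d+1)/(3p)\big)^{3pN},$$

which gives the size bound.

Given $H$, put each node in $\Gamma$ independently with probability $p$. Call $i$ *missed* if its close neighbors, those with $|H_j-H_i|\le t_i$, are not a strict majority of $\Gamma\cap\mathcal N_i^\circ$. If $i$ has $a$ close and $b$ other clean neighbors, this has probability at most

$$
\inf_{s\ge0}\exp\big(pa(e^{-s}-1)+pb(e^s-1)\big)=\exp\big(-p(\sqrt a-\sqrt b)^2\big)\le e^{-2\gamma^2pd}=d^{-2}.
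$$

By Markov's inequality, some $\Gamma$ has at most $3pN$ nodes and misses at most $3N/d^2$ nodes. Assign to it the values of $H$ rounded to the grid. Then $|Y_i-H_i|\le t_i+1/d$ at nodes that are not missed, and $|Y_i-H_i|\le2$ elsewhere. Finally, $1+2\sqrt3<5$. ∎

Define $\gamma$ by

$$
\frac12+2\gamma=\frac{(1-\beta)(1-2\rho)}{1-\rho}.
$$

The condition $\rho<\rho^*(\beta)$ says exactly that $\gamma>0$.

Let $c_i=|\mathcal N_i\cap\mathcal N_i^\circ|$. Assumption 2 gives $c_i\ge(1-\rho)d_i$ and $c_i\ge(1-\beta)d_i^\circ$. Hence $d_i^\circ/2\le d_i\le2d_i^\circ$, and every $S\in\mathcal S_\rho$ satisfies

$$
\sum_{j\in\mathcal N_i^\circ}S_{ij}\ge c_i-\rho d_i\ge\frac{1-2\rho}{1-\rho}\,c_i\ge\Big(\frac12+2\gamma\Big)d_i^\circ. \tag{7}
$$

The matrix $S^*_{ij}=A_{ij}A^\circ_{ij}$ lies in $\mathcal S_\rho$, and $\Phi(F,S^*)\le\|\xi\|^2+2\lambda N\mathcal E$.

For later use, we treat any feasible pair with $\Phi(H,S)\le\Phi(F,S^*)+\zeta$. A global minimizer satisfies this with $\zeta=0$. Put

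$$r_i=\Big(d_i^{-1}\sum_jS_{ij}(H_i-H_j)^2\Big)^{1/2}.$$

Expanding the square in $\Phi$ gives

$$
\|H-F\|^2+\lambda\|r\|^2\le2\langle\xi,H-F\rangle+2\lambda N\mathcal E+\zeta. \tag{8}
$$

Let $t_i=r_i\sqrt{2/\gamma}$. The neighbors with $|H_j-H_i|>t_i$ have total $S$-weight at most $\gamma d_i/2\le\gamma d_i^\circ$. By (7), Lemma 10 applies. It gives $Y\in\mathcal C$ with

$$
z:=\|Y-H\|\le\sqrt{2/\gamma}\,\|r\|+5\sqrt N/d .
$$

Define

$$W=\max_{Y'\in\mathcal C\setminus\{F\}}\frac{|\langle\xi,Y'-F\rangle|}{\|Y'-F\|}.$$

Then $W\le\|\xi\|$. The sub-Gaussian maximal inequality gives $\mathbb EW^2=O(\log(2|\mathcal C|))$. Moreover,

$$
\begin{aligned}
2\langle\xi,H-F\rangle&\le2W\|H-F\|+4\|\xi\|z\\
&\le\tfrac12\|H-F\|^2+2W^2+\lambda\|r\|^2+\frac{8\|\xi\|^2}{\gamma\lambda}+\frac{20\sqrt N\|\xi\|}d .
\end{aligned}
$$

Substituting into (8) yields

$$
\tfrac12\|H-F\|^2\le2W^2+\frac{8\|\xi\|^2}{\gamma\lambda}+\frac{20\sqrt N\|\xi\|}d+2\lambda N\mathcal E+\zeta. \tag{9}
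$$

For $\zeta=0$, the right side does not depend on the attack. Taking expectations and using $\mathbb E\|\xi\|^2\le N$ proves (a). ∎

### E.2 The Lower Bound

If $\beta=0$, put $\beta'=0$. Otherwise choose $\beta'\in[0,\beta)$ with $\rho^*(\beta')<\rho$. Let $q=1-2\beta'$ and $m=3d$.

Draw independent uniform signs $X_i$ on the nodes of $K_{m,m}$. Build $G$ by the following independent choices:

- keep every edge with $X_i=X_j$;
- keep each edge with $X_i\ne X_j$ with probability $q$;
- add each pair on the same side with $X_i=X_j$ with probability $q$.

Concentration and a union bound give an event $\Omega$ of probability $1-o(1)$ on which every node has, respectively, $m/2$, $qm/2$ and $qm/2$ edges of these types, up to $o(m)$. Each of the last two types then forms a fraction

$$\frac q{1+2q}+o(1)=\rho^*(\beta')+o(1)$$

of its degree. For large $d$, every $(G,X)\in\Omega$ has two valid explanations with $\delta=0$.

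1. The clean graph is $K_{m,m}$ and $F=0$. The attacker inserts the third type and deletes a fraction $\beta'+o(1)$ of the edges at each node, or none if $\beta=0$. Outside $\Omega$, it leaves the graph alone.
2. The signal is the fixed vector $F=X$, so the binary features are noiseless. The clean graph consists of the first and third types, and the attacker inserts the second type.

For any $H$, we have $H_i^2+(H_i-X_i)^2\ge1/2$. Average over $i$ and integrate over $\Omega$. The first term is at most the risk in the first instance. The second is at most the largest risk among instances of the second kind. So some instance has risk at least $\mathbb P(\Omega)/4\ge1/5$. ∎

## Appendix F. Proof of Theorem 8 (White-Box Depth)

### F.1 The Lower Bound

The attack makes almost every neighborhood look the same, apart from the feature at its center.

**The clean instance.** Put $\ell=2K+1$ and $\varepsilon=\rho/4$. By Erdős & Sachs (1963), for $d\ge3$ and every even $n\ge4d^\ell$ there is a $d$-regular graph on $n$ nodes with girth greater than $\ell$. Let $G^\circ$ be two disjoint such graphs with $n=N/2$. Set $F=\varepsilon$ on one and $F=-\varepsilon$ on the other, and use binary features.

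Let $\Omega$ be the event that each sign occurs at least $N/3$ times, and that every node has at most $d/2+\varepsilon d$ clean neighbors of each sign. For large $C_1$, Hoeffding's inequality gives $\mathbb P(\Omega)\ge0.99$. Outside $\Omega$, the attacker does nothing.

**The attack.** On $\Omega$, put $D=\lceil d/2+\varepsilon d\rceil+1$. Insert as many edges as possible subject to two conditions: the girth stays above $\ell$, and every node has at most $D$ neighbors of each sign. A node gains at most $2D-d\le\rho d/2+4\le\rho d$ edges. So the budget holds, and all degrees are at most $2d$.

Say that a node *lacks* a sign if it has fewer than $D$ neighbors with that feature. We claim that there are no distinct nodes $u,v$ such that $u$ lacks $X_v$ and $v$ lacks $X_u$.

Suppose there were. At most $2(2d)^{\ell+2}<N/3$ nodes lie within distance $\ell+1$ of $\{u,v\}$. Choose a node $u'$ farther away with $X_{u'}=X_u$.

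If $u'$ lacks $X_v$, we can add the edge $u'v$, contradicting maximality. Otherwise $u'$ has an inserted edge $u'v'$ with $X_{v'}=X_v$. Replace it by the two edges $uv'$ and $u'v$. The limits on the neighbor counts still hold. A cycle through a new edge must contain one of the following:

- an old path from $\{u,v\}$ to $\{u',v'\}$, which has length greater than $\ell$;
- an old path from $u'$ to $v'$ avoiding the removed edge, which has length at least $\ell$.

So the girth stays above $\ell$, again contradicting maximality. This proves the claim.

**Counting exceptional nodes.** By the claim, at most one node of each sign lacks its own sign. Also, for at least one sign $s$, no node of sign $s$ lacks $-s$. The number of edges between the two signs is then $D$ times the number of nodes of sign $s$. It follows that at most $D|\sum_iX_i|$ nodes of sign $-s$ lack $s$.

Call a node *regular* if $\Omega$ holds and no node within distance $K$ of it lacks a sign. Since $\sum_iF_i=0$, we have $\mathbb E|\sum_iX_i|\le\sqrt N$. The expected number of nodes that are not regular is therefore at most

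$$
0.01N+(2d)^{K+1}(2+d\sqrt N)\le0.01N+N/(2d)^2 .
$$

Each of the four values of $(X_i,F_i)$ is taken by at least $(1-\varepsilon)N/4\ge7N/32$ nodes in expectation. Hence it is taken by at least $N/5$ regular nodes in expectation.

**The risk.** The radius-$K$ ball of a regular node is a tree, and each of its nodes has exactly $D$ neighbors of each sign in $G$. Up to isomorphism, this ball with its features and degrees depends only on $X_i$.

Rename all nodes by an independent uniform permutation. Conditionally on the instance before renaming, the output at a regular node with feature $x$ has the law of a variable $Y_x$ that depends only on $x$. The risk, averaged over permutations, is at least

$$
\frac15\sum_{x=\pm1}\mathbb E\big[(Y_x-\varepsilon)^2+(Y_x+\varepsilon)^2\big]\ge\frac{4\varepsilon^2}5=\frac{\rho^2}{20}.
$$

Some fixed permutation attains this bound. ∎

### F.2 The Upper Bound

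We use the following fact (Miller et al., 2013). If independent exponential variables of rate $\nu$ are added to fixed numbers, the two largest results are within $2$ of each other with probability $O(\nu)$.

Each node $v$ draws an exponential variable $\omega_v$ of rate $\varepsilon^2$, capped at $2\varepsilon^{-2}\log N$. Some cap is reached with probability at most $1/N$, and this event contributes at most $4/N$ to the risk.

Node $i$ joins the cluster of the node $v$ that maximizes $\omega_v-\operatorname{dist}_G(i,v)$, with ties broken by name. If the maximum leads by more than $2$, all neighbors of $i$ join the same cluster. Let $B$ be the set of nodes with a neighbor in another cluster. On the event that no cap is reached, the expected size of $B$ is $O(\varepsilon^2N)$.

Take $\lambda=1/\varepsilon$, and minimize (1) without the smoothing terms of the nodes in $B$. This problem separates over the clusters. Every node can compute the solution for its cluster from a ball of radius $O(\varepsilon^{-2}\log N)$, using a fixed rule to select among minimizers.

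Each omitted term lies in $[0,4\lambda]$. Hence (9) holds with $\zeta=4\lambda|B|$ and $\mathcal E=0$. Taking expectations proves (b). ∎

## Appendix G. Discussion on Computation Under White-Box Attack

**Proposition 11.** *Let $\rho<\rho^*(\beta)$ and $\delta=0$, and let $\gamma$ be as in Appendix E. Suppose that the random walk on each component of $G^\circ$ has second largest eigenvalue below $4\gamma$. Then semidefinite programs of polynomial size identify the components from $G$. Averaging $X$ over each component has risk at most $1/d$.*

*Proof.* Consider the constraints

$$
q_i(b)=2\rho d_i-\sum_{j\in\mathcal N_i}(1-b_ib_j)\ge0,\qquad b\in\{\pm1\}^N .
$$

We use their degree-four sum-of-squares relaxation. A solution is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four, modulo $b_i^2=1$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and has $\tilde{\mathbb E}[q_ih^2]\ge0$ for affine $h$.

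Let $y_i$ be the average of $b$ over $\mathcal N_i^\circ$. By (7),

$$
d_i^\circ(b_iy_i-4\gamma)=q_i+\sum_{j\in\mathcal N_i\setminus\mathcal N_i^\circ}(1-b_ib_j)+\sum_{j\in\mathcal N_i^\circ\setminus\mathcal N_i}(1+b_ib_j)+a_i
$$

for a constant $a_i\ge0$. Each $1\pm b_ib_j$ equals $(b_i\pm b_j)^2/2$. Multiply by $1-b_ib_l$ and apply $\tilde{\mathbb E}$. Adding the same inequality with $i$ and $l$ exchanged gives

$$
\tilde{\mathbb E}(b_i-b_l)(y_i-y_l)\ge4\gamma\,\tilde{\mathbb E}(b_i-b_l)^2 .
$$

Average over independent $i,l$ from the stationary law of one clean component. The left side is at most the second eigenvalue times the average of $\tilde{\mathbb E}(b_i-b_l)^2$. That average must therefore vanish, so $\tilde{\mathbb E}b_ib_l=1$ within the component.

Conversely, the vector equal to $1$ on one component and $-1$ elsewhere satisfies all the constraints. The minimum of $\tilde{\mathbb E}b_ib_l$ is thus $1$ when $i$ and $l$ share a component, and $-1$ otherwise. Finally, $F$ is constant on each component, and each component has more than $d$ nodes. ∎
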